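\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{\bf\Large Pointwise and minimax optimal sequential FDR and pFDR control for arbitrarily many data streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find, to first order, the smallest expected sample size needed to control the false discovery and non-discovery rates (FDR/FNR) at levels $\alpha,\beta\to0$ when $J$ independent data streams with a common null and alternative are stopped together. \citet{HB} treated $J=o(|\log(\alpha\wedge\beta)|^{1/4})$; here the growth of $J$ is unrestricted. For a known number of signals, and outside a degenerate case, a procedure that is optimal at every signal set exists if and only if $\log J=o(|\log(\alpha\wedge\beta)|)$. Beyond this range the optimum at a given signal set falls below the minimax optimum, and we compute both. The former involves the Ingster--Donoho--Jin detection boundary and the latter Hoeffding's error exponent. An explicit procedure attains the minimax value, and does so for all numbers of signals at once when that number is bounded or unknown. We also give regimes in which all procedures with familywise error control, and all gap rules, are strictly suboptimal. The results extend to pFDR/pFNR.
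\end{abstract}

\section{Introduction}

In sequential multiple testing each hypothesis has its own stream of data, and sampling continues until the hypotheses can be decided with prescribed type~1 and type~2 error rates. The false discovery rate (FDR) of \citet{BH} and its type~2 counterpart (FNR) are intended for problems with many hypotheses. The optimality theory for their sequential control, however, has required the number of streams to be very small relative to the inverse error levels.

Some procedures stop each stream at its own time \citep{BS}, and others stop all streams together \citep{DB,SF17,SF19}. We study the second kind. Let $J$ be the number of streams, $\alpha$ and $\beta$ the error levels, and $\kappa=|\log(\alpha\wedge\beta)|$. \citet{SF17} proved that their gap and gap-intersection rules are first-order optimal under familywise error (FWE) control, given the number of false nulls (``signals'') or bounds on it. \citet{HB} extended this to FDR/FNR, pFDR/pFNR and other metrics comparable to FWE, allowing $J=o(\kappa^{1/4})$. They left open whether optimal procedures for these metrics must differ. The same growth condition appears in the theory of weighted gap rules of \citet{BB}, and \citet{LS} obtained second-order optimality for fixed $J$. At the other extreme, \citet{RDB} fix $\alpha,\beta$ and let $J\to\infty$ in a two-group mixture model. There a rule based on local false discovery rates stops in bounded time, while the gap rule does not.

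This paper lets $\alpha,\beta\to0$ with no condition on $J$ or on the number of signals. Two benchmarks must then be distinguished. The \emph{pointwise} optimum, used by He and Bartroff, is the least expected sample size of a valid procedure at one given signal set. The \emph{minimax} optimum is the least worst-case expected sample size over signal sets of a given size. For a known number of signals we determine both in every regime. Outside a degenerate case they agree exactly when $\log J=o(\kappa)$, so this is the sharp range for optimality in He and Bartroff's sense. We also answer their question for large $J$: minimax optimal FDR procedures may be unable to control FWE, and may have to reject a number of hypotheses different from the known number of signals. Under bounds on the number of signals, including the trivial bounds, one procedure attains the minimax value for every admissible number. When signals are rare its sample size is set by a sparse detection problem.

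We use several ideas from elsewhere. Bounding errors by changing the signal set follows \citet{SF17}. One of our two exponents is that of \citet{Ho}. The other describes the detection boundary of \citet{In} and \citet{DJ}, extended to general distributions by \citet{CW} and \citet{Ko}, and used in multi-stream change detection by \citet{Ch}. Both reflect phase transitions for sums of random exponentials \citep{BBM}. Estimating the number of signals from exceedance counts follows \citet{MR} and \citet{CJL}. For fixed samples, \citet{RRJW} study polynomially small error rates, and \citet{NW} show the value of randomization in the FDR--FNR tradeoff. Our stopping rule can be viewed as a frequentist relative of the rule of \citet{RDB}.

Section~\ref{sec:setup} gives the notation and four lemmas. Section~\ref{sec:m} treats a known number of signals and Section~\ref{sec:bds} treats bounds on it, each with a main theorem followed by its applications. Section~\ref{sec:ex} evaluates the constants for normal data, and Section~\ref{sec:disc} discusses what remains open.

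\section{Set up and summary of the approach}\label{sec:setup}

\subsection{Notation and assumptions}

There are $J\ge2$ independent streams, indexed by $[J]=\{1,\dots,J\}$. Each consists of i.i.d.\ observations with law $P_0$ (noise) or $P_1$ (signal). These laws are fixed, distinct and mutually absolutely continuous. Except in Section~\ref{sec:other} they are the same for all streams. Let $\lambda^j(n)$ be the log-likelihood ratio of $P_1$ to $P_0$ in stream $j$ at time $n$, and let $L^j(n)=e^{\lambda^j(n)}$. With $Z=\lambda^j(1)$, put
\[
I_0=-E_0Z,\qquad I_1=E_1Z,\qquad \psi_0(t)=\log E_0e^{tZ},\qquad \psi_1(t)=\log E_1e^{-tZ}=\psi_0(1-t).
\]
We always assume $I_0,I_1<\infty$. Where stated, we also assume
\begin{equation}\tag{M}\label{M}
\psi_0(t)<\infty\quad\text{and}\quad\psi_1(t)<\infty\quad\text{for some }t>1.
\end{equation}

A procedure $(T,D)$ consists of a stopping time $T\ge1$ and a set $D\subseteq[J]$ of rejected nulls, determined at time $T$. Both may use independent randomization. Write $P_A$ for the law when the signal set is $A$, and let $R=|D|$, $V=|D\setminus A|$ and $W=|A\setminus D|$. Then
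\[
\mathrm{FDR}_A=E_A\frac{V}{R\vee1},\qquad \mathrm{FNR}_A=E_A\frac{W}{(J-R)\vee1},
\]
and the two FWEs are $P_A(V\ge1)$ and $P_A(W\ge1)$. Given prior bounds $\ell\le u$, let $\Delta=\Delta(\alpha,\beta)$ be the class of procedures with $\mathrm{FDR}_B\le\alpha$ and $\mathrm{FNR}_B\le\beta$ whenever $\ell\le|B|\le u$. For $\ell\le m\le u$ and $|A|=m$, the pointwise and minimax optima are
\[
N_m=\inf_{(T,D)\in\Delta}E_AT,\qquad N_m^*=\inf_{(T,D)\in\Delta}\ \max_{|B|=m}E_BT .
\]
By symmetry $N_m$ depends on $A$ only through $m$. Optimality in the sense of \citet{HB} means $E_AT\sim N_{|A|}$ for every choice of signal sets $A$. It therefore requires $N_m\sim N_m^*$.

Limits are taken along an arbitrary sequence of values of $(\alpha,\beta,J,\ell,m,u)$ with $\alpha,\beta\to0$. Put $m_1=m$ and $m_0=J-m$. By passing to a subsequence, we assume without loss of generality that all limits we define exist in $[-\infty,\infty]$, and that each of $m=\ell$ and $m=u$ holds always or never. Let
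\[
\theta=\lim\ 1\wedge\Big(\frac{\beta J}{m_1}+\frac{\alpha J}{m_0}\Big),\qquad \mu_i=\lim\frac{\log(m_i\vee1)}{\kappa},
\]
where $1/0=\infty$. If $\theta<1$, let
\[
s_0=\lim\frac1\kappa\log\frac{m_0}{\alpha m_1},\qquad s_1=\lim\frac1\kappa\log\frac{m_1}{\beta m_0},\qquad \sigma_i=s_i\wedge\mu_i .
\]
In that case $m_1\ge\beta J$ and $m_0\ge\alpha J$ eventually. Hence $s_0,s_1\in[0,2]$, $s_0+s_1\ge1$, and $\mu_0,\mu_1$ are both finite or both infinite. Asymptotic inequalities are meant for all late enough terms, and ``whp'' means with probability tending to one.

Every statement has a \emph{mirror image}, obtained by exchanging noise and signal. This exchanges the subscripts $0$ and $1$, $L^j$ and $1/L^j$, $D$ and $D^c$, and $\alpha$ and $\beta$, and it replaces $(\ell,u)$ by $(J-u,J-\ell)$. We prove one statement of each pair.

\subsection{Summary of the approach}

The comparison $\mathrm{FWE}/J\le\mathrm{FDR}\le\mathrm{FWE}$ is too coarse once $\log J$ is of order $\kappa$. We use instead that a valid procedure can afford about $\alpha m_1$ false positives and $\beta m_0$ false negatives. Its risk of missing signals is governed by the mean likelihood ratio of the streams it accepts. Its allowance of false positives lets it remove the largest terms from this mean.

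Two exponents describe such means at time $y\kappa$. For $y>0$ and $0\le s<\infty$ let
\begin{gather*}
\phi_i(t;y,s)=\frac{(t-1)s-y\psi_i(t)}{t},\\
h_i(y,s)=\sup_{0<t\le1}\phi_i(t;y,s),\qquad d_i(y,s)=\sup_{1\le t\le2}\phi_i(t;y,s),\qquad g_i=d_i-h_i,
\end{gather*}
and set $h_i(y,\infty)=0$. Roughly, the mean likelihood ratio of $e^{s\kappa}$ noise streams is within $e^{-d_0\kappa}$ of $1$ when $yI_1<s$, and is about $e^{-h_0\kappa}$ when $yI_1>s$.

The function $\psi_0$ is convex, vanishes at $0$ and $1$, and has $\psi_0'(0+)=-I_0$ and $\psi_0'(1-)=I_1$. Also $h_0$ and $d_0$ are suprema of linear functions of $(y,s)$, hence convex. These facts give the following properties.
\begin{enumerate}[(P1)]
\item $0\le h_0(y,s)\le h_0(y,0)=yI_0$, and $h_0(y,s)>0$ if and only if $yI_1>s$. The function $h_0$ is continuous in $y$. Where positive, it is strictly increasing in $y$ and strictly decreasing in $s$.
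\item $h_0(y,s)>s'$ if and only if $h_1(y,s')>s$. Both say that $-y\psi_0(t)>(1-t)s+ts'$ for some $t\in(0,1)$.
\item $0\le d_0(y,s)\le(s-yI_1)^+/2$, so at most one of $d_0(y,s)$ and $h_0(y,s)$ is nonzero. Under \eqref{M}, $d_0(y,s)>0$ if and only if $yI_1<s$, and $g_0$ is continuous and strictly decreasing in $y$.
\end{enumerate}

\subsection{Four lemmas on a block of streams}

In this subsection $y,\eps>0$ are fixed and all statistics are evaluated at time $n=\lceil y\kappa\rceil$. A \emph{block} is a set of $M\ge1$ streams with $\kappa^{-1}\log M\to\mu$.

\begin{lemma}\label{lem:trim}
Let the block consist of noise. Let $q$ be an integer with $0\le q\le(1-\eps_0)M$ for a fixed $\eps_0>0$, and suppose $\kappa^{-1}\log(M/(q+1))\to s$. Put $h=h_0(y,s)$.
\begin{enumerate}[(a)]
\item There is a threshold $x$ with $P_1(\lambda\le x)\le e^{-(h-\eps)\kappa}$ such that whp at most $q$ streams have $\lambda^j>x$.
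\item There is an interval $\mI$ with $\pi:=P_1(\lambda\in\mI)\ge e^{-(h+\eps)\kappa}$ such that whp every set $S$ of at least $M-q$ streams satisfies $\sum_{j\in S}L^j\one\{\lambda^j\in\mI\}\ge M\pi e^{-\eps\kappa}$.
\item The sum $\Sigma(q)$ of the $M-q$ smallest $L^j$ satisfies $\kappa^{-1}\log(\Sigma(q)/M)\to-h$ in probability.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (a) If $s=\infty$ take $x=\infty$. Otherwise choose $t\in(0,1]$ and $\delta>0$ with $\phi_0(t;y,s+\delta)>h-\eps$, and let $x=((s+\delta)\kappa+n\psi_0(t))/t$. Chernoff's bound gives
\[
P_0(\lambda>x)\le e^{-(s+\delta)\kappa},\qquad P_1(\lambda\le x)\le e^{(1-t)x+n\psi_0(t)}\le e^{-\phi_0(t;y,s+\delta)\kappa}.
\]
The expected number of exceedances is $o(q+1)$, and Markov's inequality applies.

(b) We use an interval of length $2\delta\kappa$, with $\delta$ small, and write $p=P_0(\lambda\in\mI)$. If $s=0$, center it at $-nI_0$. Then $p\to1$, so whp every $S$ has at least $\eps_0M/2$ streams in $\mI$. Also $\pi\ge e^{-(h+2\delta)\kappa}$.

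If $s>0$, let $\iota(t)=t\psi_0'(t)-\psi_0(t)$, which increases continuously from $0$ to $I_1$ on $(0,1)$. As $y\iota(t)$ increases to $s\wedge yI_1$, the quantity $y(\iota(t)-\psi_0'(t))=\phi_0(t;y,y\iota(t))$ has a limit that is at most $h$. So we can fix $t$ and $\delta$ with
\[
y\iota(t)+2\delta<s,\qquad y(\iota(t)-\psi_0'(t))+4\delta<h+\eps.
\]
Center $\mI$ at $n\psi_0'(t)$. The law of large numbers under the tilted law $e^{tZ-\psi_0(t)}dP_0$ gives $p\ge e^{-(y\iota(t)+2\delta)\kappa}$. Thus $\pi\ge pe^{\min\mI}\ge e^{-(h+\eps)\kappa}$ and $Mp/(q+1)\to\infty$. By Chebyshev's inequality, whp every $S$ has at least $Mp/2$ streams in $\mI$.

In both cases $L^j\ge e^{-2\delta\kappa}\pi/p$ when $\lambda^j\in\mI$. Taking $2\delta<\eps$ proves (b).

(c) The lower bound follows from (b). On the event in (a), $\Sigma(q)\le\sum_jL^j\one\{\lambda^j\le x\}$. This sum has mean $MP_1(\lambda\le x)$, so Markov's inequality gives the upper bound. \qed

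\begin{lemma}\label{lem:tv}
Let $\mu<\infty$ and $0\le k\le e^{(d_0(y,\mu)-\eps)\kappa}$. Turning $k$ uniformly chosen streams of a noise block into signals changes the law of the data up to time $n$ by $o(1)$ in total variation.
\end{lemma}

\noindent\textbf{Proof.} We may assume $d_0(y,\mu)\ge\eps$, as otherwise $k=0$. Then $k\le M/2$ by (P3). Choose $t\in(1,2]$ with $\phi_0(t;y,\mu)>d_0(y,\mu)-\eps/2$. Insert the signals one at a time. Given the earlier positions, an insertion multiplies the density by the mean of $L^j$ over the remaining $M'\ge M/2$ noise streams. The inequality of \citet{vBE} states that $E|\sum X_j|^t\le2\sum E|X_j|^t$ for independent centered $X_j$ and $1\le t\le2$. Since $E_0|L-1|^t\le2e^{n\psi_0(t)}$, each insertion changes the law by at most
\[
\big(4(M/2)^{1-t}e^{n\psi_0(t)}\big)^{1/t}=e^{-(\phi_0(t;y,\mu)+o(1))\kappa}.
\]
Now sum over the $k$ insertions. \qed

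\medskip
For a threshold $x$ such that $p_i=P_i(\lambda>x)$ satisfy $p_1>p_0$, define
\begin{equation}\label{khat}
\hat k=\frac{\#\{j:\lambda^j>x\}-Mp_0}{p_1-p_0},\qquad \rho=\max\Big\{\frac{\sqrt{Mp_0}}{p_1-p_0},\ \frac{p_1(1-p_1)}{(p_1-p_0)^2}\Big\}.
\end{equation}
If the block contains $k$ signals, then $E\hat k=k$ and $\operatorname{Var}\hat k\le\rho^2+k\rho$.

\begin{lemma}\label{lem:rho}
Each of the following holds for a suitable threshold:
\begin{enumerate}[(a)]
\item $\rho\le C\sqrt M$, where $C\ge1$ depends only on $P_0$ and $P_1$;
\item $\rho\le e^{(d_0(y,\mu)+\eps)\kappa}$, if $\mu<\infty$;
\item $\rho\le e^{-\delta\kappa}$ for some fixed $\delta>0$, if $h_0(y,\mu)>0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} For (a) take $x=0$. Then $p_1-p_0$ is the total variation distance between the two laws of a stream, which is positive and nondecreasing in $n$. For (c) take the threshold from the proof of Lemma~\ref{lem:trim}(a) with $q=0$ and $\eps<h_0(y,\mu)$. It makes $Mp_0$ and $1-p_1$ exponentially small.

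For (b) put $\gamma=d_0(y,\mu)+\eps$, and let $\Lambda$ be the Cram\'er rate function of $Z$ under $P_1$. For $0\le t\le1$, the definition of $d_0$ and convex duality give
\[
\gamma+t(\gamma-\mu)+y\psi_0(1+t)\ge\eps,\qquad \psi_0(1+t)=\sup_{z\ge I_1}\,(tz-\Lambda(z)).
\]
The function $\gamma+t(\gamma-\mu+yz)-y\Lambda(z)$ is affine in $t\in[0,1]$, and concave and upper semicontinuous in $z$. By the minimax theorem \citep{Si} some $z\ge I_1$ makes it positive at both $t=0$ and $t=1$. That is,
\[
y\Lambda(z)<\gamma,\qquad \mu-yz+y\Lambda(z)<2\gamma.
\]
Take $x=n(z-\delta)$ with $\delta>0$ small. Cram\'er's theorem \citep[Theorem~2.2.3]{DZ} gives $p_1\ge e^{-(y\Lambda(z)+o(1))\kappa}$. Also $p_0\le e^{-x}p_1\le p_1/2$. Hence $\rho\le\max\{2(Me^{-x}/p_1)^{1/2},\,4/p_1\}\le e^{\gamma\kappa}$. \qed

\begin{lemma}\label{lem:screen}
There is a test, which the block passes when $\#\{j:\lambda^j>x\}$ does not exceed a cutoff, with the following properties. A noise block passes whp. If $\mu<\infty$, then uniformly over blocks with $k\ge1$ signals,
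\begin{align*}
k\,P(\text{pass})&\le e^{(g_0(y,\mu)+\eps)\kappa},\\
k\,P(\text{pass when one given signal is left out of the count})&\le e^{(d_0(y,\mu)+\eps)\kappa}.
\end{align*}
If $\mu=\infty$, both left sides are at most $4C\kappa\sqrt M$.
\end{lemma}

\noindent\textbf{Proof.} If $h_0(y,\mu)>0$, we may assume $\eps<h_0(y,\mu)$. Use Lemma~\ref{lem:trim}(a) with $q=0$, and cutoff $0$. With $\pi=P_1(\lambda\le x)\le1/2$, the left sides are at most $k\pi^k\le\pi$ and $k\pi^{k-1}\le1$.

Otherwise $g_0=d_0$ or $\mu=\infty$, and it suffices to bound the second quantity, which is the larger. By Lemma~\ref{lem:rho} we can arrange $\rho\le\bar\rho$, where $\bar\rho=e^{(d_0(y,\mu)+\eps/2)\kappa}$ if $\mu<\infty$ and $\bar\rho=C\sqrt M$ if $\mu=\infty$. Let the block pass if $\hat k\le\kappa\bar\rho$. A noise block fails with probability at most $\kappa^{-2}$. Leaving out a signal lowers the mean of $\hat k$ by $p_1/(p_1-p_0)\le1+\rho\le2\bar\rho$, and does not increase its variance. For $k\ge4\kappa\bar\rho$, Chebyshev's inequality bounds the probability of passing by $4(\bar\rho^2+k\bar\rho)/k^2\le8\bar\rho/k$. So $k$ times this probability is at most $4\kappa\bar\rho$ for every $k$. \qed

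\section{Number of signals known exactly}\label{sec:m}

Here $\ell=u=m\in[J-1]$, but we define the procedure for general $\ell\le u$ so that it can be reused. Put $\eta=1/(\kappa+5)$, $\alpha'=\eta\alpha$, $\beta'=\eta\beta$ and $c=1/30$. At a given time let $D_r$ consist of the $r$ streams with the largest $\lambda^j$, with ties broken by a uniformly random ordering. Define
\begin{align*}
\bar L_0(r)&=\frac1{J-r}\sum_{j\notin D_r}L^j,& Y_0(r)&=(r+1)\bar L_0(r),\\
\bar L_1(r)&=\frac1r\sum_{j\in D_r}\frac1{L^j},& Y_1(r)&=(J-r+1)\bar L_1(r),
\end{align*}
where an empty mean is $0$. Call $r$ an \emph{upper cut} if at least one of the following lines holds:
\begin{gather}
\bar L_0(r)\le c,\qquad Y_0(r)\le c\beta'(J-r);\label{cut1}\\
r\ge u,\qquad Y_0(r)\vee Y_1(u)\le\tfrac12,\qquad Y_0(r)Y_1(u)\le c\beta'(J-r).\label{cut2}
\end{gather}
A \emph{lower cut} is the mirror image. It satisfies either $\bar L_1(r)\le c$ and $Y_1(r)\le c\alpha'r$, or else $r\le\ell$, $Y_1(r)\vee Y_0(\ell)\le\frac12$ and $Y_1(r)Y_0(\ell)\le c\alpha'r$. Let $\bar n$ be the least $n$ with $P_0(\lambda(n)>0)\vee P_1(\lambda(n)\le0)\le\alpha'\beta'/4$. By Chernoff's bound $\bar n=O(\kappa)$.

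The \emph{mean-ratio rule} $(T^*,D^*)$ stops as soon as one of the following steps applies.
\begin{enumerate}[(S1)]
\item Draw $U$ uniformly from $(0,1)$. At time $1$, stop with $D^*=\emptyset$ if $Uu\le(1-4\eta)\beta J$. Failing that, stop with $D^*=[J]$ if $(1-U)(J-\ell)\le(1-4\eta)\alpha J$.
\item At any time, stop with $D^*=D_r$ if there are an integer $r$, a lower cut $r_-$ and an upper cut $r_+$ with
\[
0\le r-r_-\le\alpha'r,\qquad 0\le r_+-r\le\beta'(J-r).
\]
Use the lexicographically first such triple.
\item At time $\bar n$, let $\hat D=\{j:\lambda^j(\bar n)>0\}$. Stop with $D^*=\emptyset$ if $|\hat D|\le\beta'J/2$, with $D^*=[J]$ if $J-|\hat D|\le\alpha'J/2$, and with $D^*=\hat D$ otherwise.
\end{enumerate}

\subsection{Main result and its application to FDR/FNR and pFDR/pFNR control}

For $\theta<1$ define
\begin{align}
F_0(y)&=h_0(y,\sigma_0)+\big(h_1(y,\mu_1)-\mu_0\big)^+-s_1,\label{F}\\
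G_0(y)&=h_0(y,\sigma_0)-\min\{d_0(y,\mu_0),\,g_1(y,\mu_1)\}+\mu_1-s_1,\label{G}
\end{align}
and obtain $F_1,G_1$ by exchanging the subscripts. Let
\begin{equation}\label{nu}
\nu^*=\inf\{y>0:F_0(y)\wedge F_1(y)>0\},\qquad \nu=\inf\{y>0:G_0(y)\wedge G_1(y)>0\}.
\end{equation}
When $\mu_0=\mu_1=\infty$ the $G_i$ are not needed and we set $\nu=0$. The $F_i$ and $G_i$ are continuous and nondecreasing, and $0<\nu^*<\infty$. By (P1) and (P2),
\begin{equation}\label{Fpos}
F_0(y)>0\quad\Longrightarrow\quad yI_1>\sigma_0 .
\end{equation}
Below, a term with the factor $1-\theta$ is read as $0$ when $\theta=1$.

\begin{theorem}\label{thm:m}
Let $\ell=u=m\in[J-1]$.
\begin{enumerate}[(1)]
\item For all $\alpha,\beta\in(0,1)$, the mean-ratio rule belongs to $\Delta(\alpha,\beta)$.
\item As $\alpha,\beta\to0$, with $J$ and $m$ varying arbitrarily,
\[
\max_{|A|=m}E_AT^*=N_m^*+o(\kappa)=(1-\theta)\nu^*\kappa+o(\kappa).
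\]
\item If also \eqref{M} holds, then $N_m=(1-\theta)\nu\kappa+o(\kappa)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} \emph{Part (1).} We allow general $\ell\le u$ and bound $\mathrm{FNR}_B$ for $k=|B|\le u$. Step (S1) contributes at most $(1-4\eta)\beta$. In (S3) the false non-discovery proportion is at most $\beta'/2+2|B\setminus\hat D|/(\alpha'J)$, whose mean is at most $\beta'$. In (S2) it is at most $\beta'+W_+/((J-r_+)\vee1)$, where $W_+=|B\setminus D_{r_+}|$. We show that the last term contributes at most $\beta'$, which makes the total at most $(1-\eta)\beta$.

Let $\xi\ge0$ be a function of $U$ and of the ordered statistics up to time $T^*$ that vanishes unless the rule stops by (S2). Let $V_u=|D_u\setminus B|$. We claim that for $w,v\ge1$,
\begin{align}
E_B[\xi;\,W_+=w]&\le\sup\ \xi\binom{r_++w}{w}\bar L_0(r_+)^w,\label{key1}\\
E_B[\xi;\,r_+\ge u,\,W_+=w,\,V_u=v]&\le\sup\ \xi\,Y_0(r_+)^wY_1(u)^v,\label{key2}
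\end{align}
where the suprema are over all outcomes and the statistics are evaluated at $T^*$.

By symmetry the left sides are the same for all $B$ of size $k$. Sum the first over such $B$, split according to the value $S$ of $B\setminus D_{r_+}$, and change measure to $B'=B\setminus S$. This gives
\[
\binom Jk E_B[\xi;W_+=w]=\sum_{|B'|=k-w}E_{B'}\Big[\xi\,\one\{B'\subseteq D_{r_+}\}\sum_{S\subseteq D_{r_+}^c,\ |S|=w}\ \prod_{j\in S}L^j\Big].
\]
By Maclaurin's inequality the inner sum is at most $\binom{J-r_+}{w}\bar L_0(r_+)^w$. Where the integrand is nonzero, $k'=|B'|$ satisfies $k'\le r_+\le J-w$, and so
\begin{equation}\label{binom}
\binom J{k'}\Big/\binom J{k'+w}=\binom{k'+w}{w}\Big/\binom{J-k'}{w}\le\binom{r_++w}{w}\Big/\binom{J-r_+}{w}.
\end{equation}
This proves \eqref{key1}.

For \eqref{key2}, split also according to $S'=D_u\setminus B$ and change measure to $B'=(B\setminus S)\cup S'$. Now $k'=k-w+v$ and $D_u\subseteq B'\subseteq D_{r_+}$. The sum over $S'$ gives a further factor of at most $\binom uv\bar L_1(u)^v$. The ratio $\binom J{k'}/\binom Jk$ is the left side of \eqref{binom} times $\binom J{k'+w}/\binom J{k'+w-v}$. Since $k'+w\ge u$, the mirror image of \eqref{binom} bounds this last ratio by $\binom{J-u+v}{v}/\binom uv$. Finally use $\binom{r+w}{w}\le(r+1)^w$ in both factors.

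Suppose $r_+<J$ satisfies \eqref{cut1}. Values $W_+\le\beta'(J-r_+)/2$ contribute at most $\beta'/2$. For each $w\ge1$, apply \eqref{key1} with $\xi=w/(J-r_+)$ on the event that \eqref{cut1} holds and $w>\beta'(J-r_+)/2>0$, and with $\xi=0$ elsewhere. On that event $Y_0(r_+)\le2cw$, and
\[
\xi\binom{r_++w}{w}\bar L_0(r_+)^w=\frac{Y_0(r_+)}{J-r_+}\binom{r_++w}{w-1}\bar L_0(r_+)^{w-1}\le c\beta'2^{-(w-1)}.
\]
For $w\ge2$ we used $\binom ab\le(ea/b)^b$ and $e\{Y_0(r_+)/(w-1)+\bar L_0(r_+)\}\le5ec<1/2$. These terms sum to at most $2c\beta'$.

Suppose instead that $r_+<J$ satisfies \eqref{cut2}. As $|B|\le u$, the event $W_+\ge1$ forces $V_u\ge1$. By \eqref{key2} the contribution is at most $c\beta'\sum_{w,v\ge1}w2^{-(w-1)-(v-1)}=8c\beta'$. Since $1/2+10c<1$, part (1) follows.

\medskip
If $\theta=1$, then (S1) applies whp and $E_AT^*=o(\kappa)$, which proves (2) and (3). From now on $\theta<1$, $n=\lceil y\kappa\rceil$, and $\eps>0$ is small. For $|A|=m$, let $\Sigma_0(q)$ be the sum of the $m_0-q$ smallest $L^j(n)$ with $j\notin A$. Let $\Sigma_1(q)$ be the sum of the $m_1-q$ smallest $1/L^i(n)$ with $i\in A$.

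\medskip
\emph{Part (2), upper bound.} Let $y>\nu^*$ and put
\[
q_0=\lfloor\alpha'm_1/2\rfloor,\qquad q_1=\lfloor\beta'm_0/2\rfloor.
\]
Then $q_i\le\eta m_i/2$ and $\kappa^{-1}\log(m_i/(q_i+1))\to\sigma_i$. The integers $r_+=m+q_0$, $r_-=m-q_1$ and $r=m+q_0-q_1$ satisfy the inequalities in (S2).

Since $\bar L_0(r_+)$ is the mean of the $m_0-q_0$ smallest of all the $L^j$, it is at most $\Sigma_0(q_0)/(m_0-q_0)$. By Lemma~\ref{lem:trim}(c), whp under $P_A$,
\[
\bar L_0(r_+)\le e^{(-h_0(y,\sigma_0)+\eps)\kappa},\qquad \frac{Y_0(r_+)}{c\beta'(J-r_+)}\le e^{(s_1-h_0(y,\sigma_0)+\eps)\kappa}.
\]
If the middle term of \eqref{F} vanishes, then $h_0(y,\sigma_0)>s_1\ge0$ and \eqref{cut1} holds whp. Otherwise $h_1(y,\mu_1)>\mu_0$, and whp
\[
Y_1(m)\le(m_0+1)\Sigma_1(0)/m_1\le e^{(\mu_0-h_1(y,\mu_1)+\eps)\kappa}\to0.
\]
By (P2), $h_0(y,\sigma_0)\ge h_0(y,\mu_0)>\mu_1$, so $Y_0(r_+)\to0$ in probability as well. Then $F_0(y)>0$ gives \eqref{cut2} whp.

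By the mirror argument $r_-$ is a lower cut whp. Hence $P_A(T^*>n)\to0$. Since $T^*\le\bar n=O(\kappa)$ and (S1) applies with probability $\theta+o(1)$, we get $E_AT^*\le(1-\theta)y\kappa+o(\kappa)$.

\medskip
\emph{Part (2), lower bound.} Let $y<y'<\nu^*$, and say $F_0(y')\le0$. If $s_1>0$ then $F_0(y)<0$, because $F_0+s_1$ is strictly increasing where positive. If $s_1=0$ then $yI_1<\sigma_0$, so $F_1(y)=yI_1-s_0<0$. Up to mirror image we may thus assume $F_0(y)<0$.

Take any $(T,D)\in\Delta$ and fix $\eps_0\in(0,1)$. Let $q_0'=\lfloor\min\{2\kappa\alpha m_1,(1-\eps_0)m_0\}\rfloor$, and let $q_1'$ be its mirror image. Again $\kappa^{-1}\log(m_i/(q_i'+1))\to\sigma_i$. Define
\[
\Gamma_A=\{T\le n,\ R\le2m_1,\ J-R\le2m_0,\ |D\setminus A|\le q_0',\ |A\setminus D|\le q_1'\}.
\]
With $K=\min\{\kappa,1/(2\alpha),1/(2\beta)\}\to\infty$, Markov's inequality shows that whp $V\le K\alpha R$ and $W\le K\beta(J-R)$ under $P_A$. The first of these and $R\le m_1+V$ give $R\le2m_1$ and $V\le2\kappa\alpha m_1$. Also $P_A(V>(1-\eps_0)m_0)\le\alpha J/((1-\eps_0)m_0)$, since $E_AV\le\alpha J$. Together with the mirror bounds this yields
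\begin{equation}\label{good}
P_A(T\le n)\le P_A(\Gamma_A)+\theta/(1-\eps_0)+o(1).
\end{equation}

Let $\mI$ be the interval given by the mirror image of Lemma~\ref{lem:trim}(b) for $m_1$ signals and $q=0$. Thus $\pi=P_0(\lambda\in\mI)\ge e^{-(h_1(y,\mu_1)+\eps)\kappa}$. For $i\notin B$ put
\[
\omega_i(B)=\frac{\one\{\lambda^i\in\mI\}}{1\vee\#\{i'\notin B:\lambda^{i'}\in\mI\}},\qquad \xi=\frac{\one\{T\le n\}}{(J-R)\vee1}.
\]
The weights $\omega_i(B)$ sum to at most $1$. Changing measure from $B$ to $A=B-j+i$, the set with $j$ replaced by $i$, gives
\begin{align}
\binom Jm\beta&\ge\sum_{|B|=m}\ \sum_{j\in B,\,i\notin B}E_B\big[\xi\,\one\{j\notin D\}\,\omega_i(B)\big]\nonumber\\
&=\sum_{|A|=m}E_A\Big[\xi\sum_{j\notin A\cup D}L^j\sum_{i\in A}\frac{\omega_i(A-i+j)}{L^i}\Big].\label{swap}
\end{align}
Under $P_A$, whp at most $\kappa m_0\pi$ noise streams fall in $\mI$. So whp the sum over $i$ is, for every $j$, at least
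\[
\frac{m_1\pi e^{-\eps\kappa}}{1+\kappa m_0\pi}\ge\frac{m_1}{m_0}\,e^{-\{(h_1(y,\mu_1)-\mu_0)^++3\eps\}\kappa}.
\]
On $\Gamma_A$ we have $\xi\sum_{j\notin A\cup D}L^j\ge\Sigma_0(q_0')/(2m_0)$, which is whp at least $e^{-(h_0(y,\sigma_0)+\eps)\kappa}$. By \eqref{swap}, the average of $P_A(\Gamma_A)$ over $|A|=m$ is therefore at most $o(1)+e^{(F_0(y)+5\eps)\kappa}=o(1)$. Letting $\eps_0\downarrow0$ in \eqref{good},
\begin{equation}\label{avg}
\limsup\ \binom Jm^{-1}\sum_{|A|=m}P_A(T\le\lceil y\kappa\rceil)\le\theta\qquad\text{for }y<\nu^*.
\end{equation}
Hence $N_m^*\ge(1-\theta)\nu^*\kappa+o(\kappa)$.

\medskip
\emph{Part (3), upper bound.} Fix $A$ and $y>\nu$. We build a procedure that tries to confirm $A$. Let $x$ be the threshold of Lemma~\ref{lem:trim}(a) for the block $A^c$ and $q=q_0$. Put $D^+=\{j\notin A:\lambda^j(n)>x\}$, and let $D^-\subseteq A$ be its mirror image. First apply (S1). Then stop at time $n$ with $D=(A\cup D^+)\setminus D^-$ if all of the following hold: $|D^+|\le q_0$, $|D^-|\le q_1$, $A^c$ passes the test of Lemma~\ref{lem:screen}, and $A$ passes the mirror test. Otherwise take the decision of (S3) at time $n\vee\bar n$. Under $P_A$ the four conditions hold whp, so $E_AT\le(1-\theta)y\kappa+o(\kappa)$.

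It remains to show that stopping in this way at time $n$ contributes at most $2\beta'$ to $\mathrm{FNR}_B$. Let $k=|B\setminus A|=|A\setminus B|$. On the stopping event,
\[
J-R\ge m_0/2,\qquad W\le q_1+\#\{j\in B\setminus A:\lambda^j\le x\}.
\]
The term $q_1$ contributes at most $\beta'$. For $j\in B\setminus A$, stopping implies that $A$ passes and that $A^c$ passes with $j$ left out. Both events are independent of $\lambda^j$. If $\mu_0<\infty$, Lemma~\ref{lem:screen} therefore bounds the expectation of the count on the stopping event by
\[
e^{(-h_0(y,\sigma_0)+\min\{d_0(y,\mu_0),\,g_1(y,\mu_1)\}+2\eps)\kappa}=e^{(\mu_1-s_1-G_0(y)+2\eps)\kappa}.
\]
This is at most $\beta'm_0/2$, because $G_0(y)>0$ and $\kappa^{-1}\log(\beta'm_0)\to\mu_1-s_1$. If $\mu_0=\infty$, the bound is $4C\kappa\sqrt{m_0}\le\beta'm_0/2$. The estimates are uniform in $B$, so the procedure eventually belongs to $\Delta$.

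\medskip
\emph{Part (3), lower bound.} Let $0<y<\nu$, so that the $\mu_i$ are finite. The function $G_0$ is strictly increasing. Indeed, for $y\le\mu_0/I_1$ both terms of the minimum in \eqref{G} strictly decrease, and for $y\ge\mu_0/I_1$ the first term of \eqref{G} strictly increases. So we may assume $G_0(y)<0$. Put $\gamma=d_0(y,\mu_0)\wedge d_1(y,\mu_1)$. By (P3),
\begin{equation}\label{G2}
G_0(y)=h_0(y,\sigma_0)+h_1(y,\mu_1)-\gamma+\mu_1-s_1 .
\end{equation}
Let $k=0$ if $\gamma=0$. Otherwise let $k=\lfloor e^{(\gamma-\eps)\kappa}\rfloor$ with $\eps<\gamma$, which is $o(m_0\wedge m_1)$.

Fix $A$ and $(T,D)\in\Delta$. Under the law $Q_k$, a random set $B$ is formed by replacing $k$ uniformly chosen elements of $A$ with $k$ uniformly chosen elements of $A^c$, and the data follow $P_B$. We obtain $Q_{k+1}$ from $Q_k$ by one further replacement. With $\xi$ as in \eqref{swap}, exchangeability of the replacements gives
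\begin{align}
\beta&\ge E_{Q_{k+1}}\big[\xi\,|B\setminus(A\cup D)|\big]
=(k+1)E_{Q_k}\Big[\xi\,\frac{\sum_{j\notin A\cup B\cup D}L^j}{m_0-k}\cdot\frac{\sum_{i\in A\cap B}1/L^i}{m_1-k}\Big]\nonumber\\
&\ge\frac{k+1}{2m_0}\,E_{Q_k}\Big[\frac{\Sigma_0(q_0'+k)}{m_0}\cdot\frac{\Sigma_1(k)}{m_1};\ \Gamma_A\Big].\label{plant}
\end{align}
Removing $k$ more terms does not change the exponents of these sums: if $\gamma>0$, then (P3) gives $\mu_0-\gamma\ge yI_1$ and $\mu_1-\gamma\ge yI_0$, so $h_i(y,\mu_i-\gamma+\eps)=0$. By Lemma~\ref{lem:trim}(c), the product in the last line of \eqref{plant} is thus at least $e^{-(h_0(y,\sigma_0)+h_1(y,\mu_1)+\eps)\kappa}$ whp under $P_A$.

This event and $\Gamma_A$ depend only on the randomization and the data up to time $n$. By Lemma~\ref{lem:tv} for $A^c$ and its mirror image for $A$, the laws of these data under $Q_k$ and $P_A$ differ by $o(1)$. So \eqref{plant} and \eqref{G2} give $P_A(\Gamma_A)\le o(1)+e^{(G_0(y)+3\eps)\kappa}=o(1)$. By \eqref{good}, $E_AT\ge(1-\theta)y\kappa+o(\kappa)$. \qed

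\subsubsection{FDR/FNR control under known number of signals}

The first corollary gives the exact range in which a procedure can be optimal at every signal set.

\begin{corollary}\label{cor:iff}
Assume \eqref{M} and $\theta<1$. If $\log J=o(\kappa)$, then for all $|A|=m$,
\[
E_AT^*\sim N_m\sim\frac{(1-\theta)\kappa}{I_0+I_1}.
\]
Otherwise $\lim N_m/N_m^*<1$, and no procedure in $\Delta$ is asymptotically optimal at every signal set.
\end{corollary}

\noindent\textbf{Proof.} If $\mu_0=\mu_1=0$, then $F_i(y)=G_i(y)=y(I_0+I_1)-s_{1-i}$ and $s_0\vee s_1=1$. If the $\mu_i$ are infinite, then $\nu=0<\nu^*$. In the remaining case \eqref{G2} and (P3) give
\[
G_0(y)-F_0(y)\ge\mu_1/2+\min\{h_1(y,\mu_1),\mu_0\}>0,
\]
where for $\mu_1=0$ we use $h_1(y,0)=yI_1$. Likewise $G_1>F_1$. Both $G_i$ are thus positive at $\nu^*$, and $\nu<\nu^*$ by continuity. \qed

\medskip
The second corollary shows that optimal FDR procedures can be forced to differ from FWE procedures, both in their error rates and in their form. Recall that the gap rule stops when the $m$th largest $\lambda^j$ exceeds the next largest by a given threshold, and rejects $D_m$.

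\begin{corollary}\label{cor:diff}
Let $\theta<1$ and $(T,D)\in\Delta$. Then $\liminf\max_{|A|=m}E_AT/N_m^*>1$ in each of the following cases.
\begin{enumerate}[(1)]
\item $\mu_0\wedge\mu_1>0$, and $(T,D)$ controls the two FWEs at levels $\alpha$ and $\beta$.
\item $\alpha m_1\ge e^{\delta\kappa}(1\vee\beta m_0)$ for a fixed $\delta>0$, or the mirror inequality holds, and $R=m$ always. This covers the gap rule with any valid threshold.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.} (1) We may assume $\beta\le\alpha$. In \eqref{swap} replace $\xi\one\{j\notin D\}$ by $\one\{T\le n,\,B\setminus D=\{j\}\}$, whose sum over $j$ has $P_B$-mean at most $\beta$. Replace $\Gamma_A$ by $\{T\le n,\,D=A\}$, noting that $P_A(D\ne A)\le\alpha+\beta$. The same estimates show that the average of $P_A(T\le n)$ tends to $0$ whenever
\[
F(y):=h_0(y,\mu_0)+(h_1(y,\mu_1)-\mu_0)^+-\mu_1-1<0.
\]
For infinite $\mu_i$ this holds at every $y$. For finite $\mu_i$, suppose $F(y)\ge0$. By (P2) the positive parts in $F_0$ and $F_1$ are then both active. Hence $F_0(y)\ge1+\mu_1-s_1\ge\mu_0$ and $F_1(y)\ge1+\mu_0-s_0\ge\mu_1$. As $F_0\wedge F_1$ vanishes at $\nu^*$, it follows that $F(\nu^*)<0$. So $F(y)<0$ for some $y>\nu^*$.

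(2) Since $V=W$, the procedure lies in $\Delta(\tilde\alpha,\beta)$ with $\tilde\alpha=\beta m_0/m_1\in[\alpha\beta,\alpha]$. Mark the quantities of this problem with a tilde. We may keep the scale $\kappa$, since \eqref{F} is homogeneous of degree one in $y$ and the exponents. We have $\tilde\theta=0$, because $\tilde\alpha J/m_0=\beta J/m_1\le\alpha+\beta$. Also $\tilde s_0>s_0$ and $\tilde\sigma_0>\sigma_0$. At $y=\tilde\nu^*$ we get $F_1(y)>\tilde F_1(y)\ge0$. By \eqref{Fpos}, $yI_1\ge\tilde\sigma_0>\sigma_0$, so (P1) gives $F_0(y)>\tilde F_0(y)\ge0$. Thus $\nu^*<\tilde\nu^*$, and Theorem~\ref{thm:m}(2) applies. \qed

\subsubsection{pFDR/pFNR control under known number of signals}

The positive rates \citep{St} are $\mathrm{pFDR}_B=\mathrm{FDR}_B/P_B(R\ge1)$ and $\mathrm{pFNR}_B=\mathrm{FNR}_B/P_B(R<J)$. Let $\Delta^p(\alpha,\beta)$ be the corresponding class. A procedure in $\Delta(\alpha/2,\beta/2)$ has $P_B(R=0)\le\beta J/(2|B|)$ and $P_B(R=J)\le\alpha J/(2(J-|B|))$. Hence
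\begin{equation}\label{pfdr}
\Delta(\alpha/2,\beta/2)\subseteq\Delta^p(\alpha,\beta)\subseteq\Delta(\alpha,\beta)\qquad\text{if }\beta J\le\ell\text{ and }\alpha J\le J-u.
\end{equation}
Halving the levels changes none of the exponents, so we obtain the following.

\begin{corollary}
If $\theta=0$, the mean-ratio rule run at levels $\alpha/2,\beta/2$ eventually belongs to $\Delta^p(\alpha,\beta)$. With this rule, Theorem~\ref{thm:m}(2)--(3) and Corollary~\ref{cor:iff} hold for pFDR/pFNR control.
\end{corollary}

\subsection{Other error metrics and unequal streams}\label{sec:other}

In the range $\log J=o(\kappa)$ the streams need not be identical, and the general metrics of \citet{HB} can be handled. Let stream $j$ have its own pair of laws, with information numbers $I_0^j,I_1^j$. Put $I_0^A=\min_{j\notin A}I_0^j$ and $I_1^A=\min_{j\in A}I_1^j$. Consider a pair of error metrics that are at most $C_1$ times the corresponding FWEs for gap rules, and at least $C_2$ times the FWEs for all procedures, where $C_1\ge1\ge C_2$. By Theorem~3.1(1) of \citet{HB}, the gap rule with threshold $c_G=\kappa+\log(C_1m_0m_1)$ controls these metrics at levels $\alpha,\beta$. Let $T_G$ be its stopping time.

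\begin{proposition}\label{prop:het}
Suppose that the $I_i^j$ are bounded away from $0$, that the variances of the $\lambda^j(1)$ are bounded under both hypotheses, and that $I_0^A+I_1^A$ is bounded. If $\log(JC_1/C_2)=o(\kappa)$ and $(\alpha\vee\beta)/C_2\to0$, then
\[
E_AT_G\sim\frac{\kappa}{I_0^A+I_1^A}\sim\inf E_AT,
\]
where the infimum is over procedures controlling the two metrics at levels $\alpha,\beta$.
\end{proposition}

\noindent\textbf{Proof.} Fix $\eps\in(0,1/3)$ and let $v$ bound the variances. For a noise stream put $Z=\lambda^j(1)$ and $Z'=Z\vee(-z_0)$. If $I_0^j\le z_0/2$ then $EZ'\le-I_0^j+2v/z_0$, and otherwise $EZ'\le-z_0/2+\sqrt v$. So a large constant $z_0$ gives $EZ'\le-(1-\eps)I_0^A$ for all $j\notin A$.

Since $Ee^Z=1$, we have $Ee^{tZ}\le1+tEZ'+O(t^2)$ uniformly for $0\le t\le1/2$. Chernoff's bound with a small fixed $t$ gives $P_A(\lambda^j(n)>-(1-3\eps)nI_0^A)\le e^{-\delta n}$ for a fixed $\delta>0$. The mirror bound holds for signals. Hence $P_A(T_G>n)\le Je^{-\delta n}$ once $(1-3\eps)n(I_0^A+I_1^A)\ge c_G$. These tail terms sum to $o(1)$, which proves the upper bound.

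For the lower bound, form $B$ by exchanging the least informative signal and noise streams of $A$. Wald's identity and the data processing inequality give
\[
(I_0^A+I_1^A)E_AT\ge P_A(D=A)\,|\log P_B(D=A)|-\log2 .
\]
Here $P_A(D\ne A)\le(\alpha+\beta)/C_2\to0$ and $P_B(D=A)\le(\alpha\wedge\beta)/C_2$. \qed

\section{Bounds on the number of signals}\label{sec:bds}

Now let $0\le\ell<u\le J$. Accepting all nulls meets the FNR constraint when there are at most $\beta J$ signals. A procedure can therefore save time by estimating the number of signals before it is able to locate them. We add one step to the mean-ratio rule, using the same $U$ as in (S1).
\begin{enumerate}
\item[(S1$'$)] Let $n_0$ be the first time, if any, at which some threshold in \eqref{khat} gives $\rho\le\eta^2\beta J/8$ for the block $[J]$. Fix such a threshold. At time $n_0$, stop with $D^*=\emptyset$ if $U\hat k\le(1-4\eta)\beta J$. Apply also the mirror step, with $1-U$ in place of $U$.
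\end{enumerate}
The time $n_0$ is not random. The resulting rule does not depend on the true number $m$ of signals.

\subsection{Main result and its application to FDR/FNR and pFDR/pFNR control}

The constants $\nu^*$ and $\nu$ are again given by \eqref{nu}, after two changes. First, the middle term of $F_0$ in \eqref{F} is deleted unless $m=u$, and that of $F_1$ is deleted unless $m=\ell$. Second, with $\log0=-\infty$ and
\[
\tau_0=\lim\kappa^{-1}\log(u-m),\qquad \tau_1=\lim\kappa^{-1}\log(m-\ell),
\]
we replace $g_1$ by $g_1\vee\tau_0$ in $G_0$, and $g_0$ by $g_0\vee\tau_1$ in $G_1$. The implication \eqref{Fpos} remains true.

Up to mirror image we may assume $m\le J/2$. Then $\theta=\lim1\wedge(\beta J/m)$ and $\mu_0=\lim\kappa^{-1}\log J$. Put
\[
\theta_u=\lim1\wedge\frac{\beta J}{u},\qquad \zeta=\lim\frac{\log(\beta J)}{\kappa},\qquad \nu_d=\inf\{y>0:g_0(y,\mu_0)<\zeta\},
\]
with $\nu_d=0$ if $\mu_0=\infty$. For $\zeta>0$, $\nu_d\kappa$ is the time at which $\beta J$ signals become detectable among $J$ streams.

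\begin{theorem}\label{thm:lu}
Let $0\le\ell<u\le J$, and let $(T^*,D^*)$ be the mean-ratio rule with step (S1$'$).
\begin{enumerate}[(1)]
\item For all $\alpha,\beta\in(0,1)$, the rule belongs to $\Delta(\alpha,\beta)$.
\item Assume \eqref{M}. As $\alpha,\beta\to0$, with $J$ and $\ell\le m\le u$ varying arbitrarily subject to $m\le J/2$,
\[
\max_{|A|=m}E_AT^*=N_m^*+o(\kappa)=\big\{(\theta-\theta_u)\nu_d+(1-\theta)\nu^*\big\}\kappa+o(\kappa).
\]
\item Under the same assumptions the following hold.
\begin{enumerate}[(a)]
\item If $\theta=1$ and $\theta_u=0$, then $N_m=\nu_d\kappa+o(\kappa)$, so the rule also attains the pointwise optimum.
\item If $\theta=0$, then $N_m=\nu\kappa+o(\kappa)$, except possibly when the $\mu_i$ are finite and either $\tau_0=\mu_1-s_1<\mu_0/2$ or $\tau_1=\mu_0-s_0<\mu_1/2$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} \emph{Part (1).} Steps (S2) and (S3) contribute at most $3\eta\beta$ to $\mathrm{FNR}_B$, as before. Put $k=|B|\le u$, $b=(1-4\eta)\beta J$ and $X=(k-\hat k)^+$, with $X=0$ if $n_0$ does not exist. Given the data, (S1) and (S1$'$) accept all nulls with probability at most $\pi=1\wedge\{b/(k-X)^+\}$. It suffices to prove $kE_B\pi\le b+\eta\beta J$.

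This is clear if $k\le b$. If $k>b$, then $k\ge\rho$ and $E_BX^2\le2k\rho$. From $k\pi\le b+X\pi$ we first get $\pi\le(b+X)/k$, and then
\[
kE_B\pi\le b+\frac{bE_BX+E_BX^2}{k}\le b+\sqrt{2\rho b}+2\rho\le b+\eta\beta J.
\]

\emph{Part (2).} Write $n=\lceil y\kappa\rceil$. Suppose first that $\theta<1$. The proof of Theorem~\ref{thm:m} shows that $P_A(T^*>n)\to0$ for $y>\nu^*$, since \eqref{cut2} is needed only when the middle term of $F_0$ is present. The bound \eqref{avg} also remains true. If $F_0(y)<0$ and $m=u$, its proof is unchanged. If $F_0(y)<0$ and $m<u$, replace \eqref{swap} by the inequality obtained from adding one signal,
\begin{equation}\label{add}
\binom J{m+1}\beta\ge\sum_{|A|=m}E_A\Big[\xi\sum_{j\notin A\cup D}L^j\Big].
\end{equation}
Since $\binom J{m+1}/\binom Jm\le m_0/m_1$, the average of $P_A(\Gamma_A)$ is at most $o(1)+e^{(F_0(y)+2\eps)\kappa}=o(1)$. The case $F_1(y)<0$ is the mirror image.

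Step (S1) applies with probability $\theta_u+o(1)$, so part (2) is now proved when $\theta=\theta_u$. Assume $\theta_u<\theta$. Then $m=O(\beta J)$ and $m<u$. We use the following fact, valid for any sequence with $m\le J/2$:
\begin{equation}\label{order}
\theta<1\ \text{ and }\ \mu_1=\zeta\quad\Longrightarrow\quad\nu_d\le\nu^*.
\end{equation}
To prove it we may take $\mu_0<\infty$. For $y>\nu^*$, \eqref{Fpos} gives $yI_1>\sigma_0\ge\mu_0-\mu_1$. By (P1) and (P3), either $g_0(y,\mu_0)<0$ or $g_0(y,\mu_0)<\mu_1/2$. In both cases $g_0(y,\mu_0)<\zeta$.

If $\theta<1$, then $m$ is of exact order $\beta J$ and \eqref{order} applies. By integrating tail probabilities, it therefore remains to prove two statements:
\begin{enumerate}[(i)]
\item if $y>\nu_d$, then $P_A(T^*\le n)\ge\theta+o(1)$;
\item if $y<\nu_d$, then for every procedure in $\Delta$ the average of $P_A(T\le n)$ over $|A|=m$ is at most $\theta_u+o(1)$.
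\end{enumerate}

Suppose $\zeta<0$. Then $m=0$ eventually. For $y>\nu_d$ we have $h_0(y,\mu_0)>-\zeta$. By Lemma~\ref{lem:trim}(c), whp (S2) applies at time $n$ with $r_-=r=r_+=0$, which proves (i). For $y<\nu_d$ we have $h_0(y,\mu_0)<-\zeta$, and \eqref{add} gives
\[
\beta J\ge E_\emptyset\Big[J^{-1}\sum_jL^j;\ T\le n,\ D=\emptyset\Big].
\]
Lemma~\ref{lem:trim}(c) and $P_\emptyset(D\ne\emptyset)\le\alpha$ now give $P_\emptyset(T\le n)\to0$, which proves (ii).

Suppose $\zeta\ge0$ and $y>\nu_d$. Then $n_0\le n$ by Lemma~\ref{lem:rho}: use (a) if $\mu_0=\infty$, (b) if $0<\zeta<\infty$, and (c) if $\zeta=0$. As $\rho=o(\beta J)$, we have $\hat k=m+o_P(m\vee\beta J)$. So $P_A(U\hat k\le b)\to\theta$, which proves (i).

Finally suppose $\zeta\ge0$ and $0<y<\nu_d$. Then $\zeta<d_0(y,\mu_0)\le\mu_0/2$. Let $m'=u\wedge\lceil\kappa\beta J\rceil$. We have $m\le m'=o(J)$, $\kappa^{-1}\log m'\to\zeta$ and $\beta J/m'\to\theta_u<1$. Apply \eqref{order} and \eqref{avg} with $m'$ in place of $m$, along subsequences if necessary. They show that the average of $P_B(T\le n)$ over $|B|=m'$ is at most $\theta_u+o(1)$. By Lemma~\ref{lem:tv}, adding $m'-m$ random signals to $A$ changes this probability by $o(1)$. This proves (ii).

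\medskip
\emph{Part (3a).} The upper bound follows from part (2), and the lower bound for $\zeta<0$ was just shown. Let $\zeta\ge0$ and $y<\nu_d$, and take $m'$ as above. Now $\beta J=o(m')$ and $m=o(m')$. If $R>2m$ then $V/R>1/2$, so $P_A(R>2m)\le2\alpha$. For $|B|=m'$, the FNR constraint gives $P_B(R\le2m)\le\beta J/(m'-2m)\to0$. Lemma~\ref{lem:tv}, applied to the event $\{T\le n,\,R\le2m\}$, yields $P_A(T\le n)\to0$.

\medskip
\emph{Part (3b).} For the upper bound use the procedure from the proof of Theorem~\ref{thm:m}(3). The only change is that now $k=|B\setminus A|\le u-m+|A\setminus B|$. For finite $\mu_1$ this gives $kP_B(A\text{ passes})\le u-m+e^{(g_1(y,\mu_1)+\eps)\kappa}$, which replaces $g_1$ by $g_1\vee\tau_0$.

For the lower bound, note that the new $G_0$ is the minimum of \eqref{G} and
\[
G_0^{\rm add}(y)=h_0(y,\sigma_0)-\min\{d_0(y,\mu_0),\tau_0\}+\mu_1-s_1 .
\]
When $\tau_0\ge0$, this function can be constant on an open interval only if $h_0(y,\sigma_0)=0$ and $\tau_0<d_0(y,\mu_0)\le\mu_0/2$ there. Its value is then $\mu_1-s_1-\tau_0$, which is nonzero by assumption. So for $y<\nu$ we may assume, up to mirror image, that \eqref{G} or $G_0^{\rm add}$ is negative at $y$.

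In the first case the earlier proof applies. In the second, repeat that proof with $\gamma=d_0(y,\mu_0)\wedge\tau_0$, letting $Q_k$ add $k$ random signals to $A$ and remove none. This is allowed because $k+1\le u-m$. The factor involving $1/L^i$ disappears from \eqref{plant}, and we obtain $P_A(\Gamma_A)\le o(1)+e^{(G_0^{\rm add}(y)+3\eps)\kappa}=o(1)$. \qed

\subsubsection{FDR/FNR control without prior information}

For $\ell=0$ and $u=J$ we have $\theta_u=0$. If $0<m<J$, then $\tau_i=\mu_i$ and the exception in part (3b) cannot occur.

\begin{corollary}
Assume \eqref{M}, $\ell=0$, $u=J$ and $m\le J/2$. The mean-ratio rule with step (S1$'$) attains $N_m^*=\{\theta\nu_d+(1-\theta)\nu^*\}\kappa+o(\kappa)$. If $m\le(1+o(1))\beta J$, then $N_m=\nu_d\kappa+o(\kappa)$. If $m/(\beta J)\to\infty$, then $N_m=\nu\kappa+o(\kappa)$.
\end{corollary}

\subsubsection{pFDR/pFNR control under bounds on the number of signals}

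The inclusions \eqref{pfdr} give the following.

\begin{corollary}
Suppose $\beta J\le\ell$, $\alpha J\le J-u$ and $\theta=0$. The rule of Theorem~\ref{thm:lu}, run at levels $\alpha/2,\beta/2$, belongs to $\Delta^p(\alpha,\beta)$. With this rule, parts (2) and (3b) of the theorem hold for pFDR/pFNR control.
\end{corollary}

\section{Normal streams}\label{sec:ex}

Let $P_0=N(0,1)$ and $P_1=N(\sqrt{2I},1)$, so that $\psi_i(t)=It(t-1)$. Then
\[
h_i(y,s)=\big\{(\sqrt{yI}-\sqrt s)^+\big\}^2,\qquad
d_i(y,s)=\begin{cases}s/2-yI,& yI\le s/4,\\ \{(\sqrt s-\sqrt{yI})^+\}^2,& yI\ge s/4.\end{cases}
\]
Take $\alpha=\beta$, $J=\alpha^{-\mu+o(1)}$ and $m\sim J/2$. Then $\theta=0$, $s_i=1$ and $\mu_i=\mu$. Solving \eqref{nu} gives Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Optimal expected sample sizes in units of $|\log\alpha|/I$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.5}
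\begin{tabular}{|l|c|c|c|}\hline
 & $0\le\mu\le1$ & $1\le\mu\le4/3$ & $\mu\ge4/3$\\ \hline
Minimax, $m$ known & $(\sqrt\mu+\sqrt{(1+\mu)/2})^2$ & $4$ & $4$\\ \hline
Pointwise, $m$ known & $(\sqrt\mu+\sqrt{(1-\mu)/2})^2$ & $(\sqrt\mu-\sqrt{\mu-1})^2$ & $(1-\mu/2)^+$\\ \hline
Minimax, no information & $(\sqrt\mu+1)^2$ & $4$ & $4$\\ \hline
Pointwise, no information & $(\sqrt\mu+\sqrt{1-\mu})^2$ & $(\sqrt\mu-\sqrt{\mu-1})^2$ & $(1-\mu/2)^+$\\ \hline
\end{tabular}
\end{table}

The results of \citet{HB} lie within the case $\mu=0$, where the constant for known $m$ is $1/2$. At $J=1/\alpha$ the minimax constant is already eight times as large. The pointwise constant is not monotone in $\mu$. For $1<\mu<2$, after division by $\mu$, it is the Ingster--Donoho--Jin boundary at sparsity exponent $1/\mu$. The last row also equals $I\nu_d$, so it gives both optima without prior information when $m\le\beta J$.

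For an instance of Corollary~\ref{cor:diff}(2), take $\alpha=\beta=J^{-1/2}$ and $m\sim J^{3/4}$. No choice of threshold makes the gap rule minimax optimal there.

\section{Discussion}\label{sec:disc}

\subsection*{Summary and extensions}

First-order theory separates FDR from FWE control once $\log m_0$ and $\log m_1$ are of order $\kappa$. If $\theta=0$ and both allowances $\alpha m_1$ and $\beta m_0$ are at least $1$, then $\sigma_i=s_i$, and (P2) reduces \eqref{nu} to the fixed-sample constant
\[
\nu^*=\inf_{0<t<1}\frac{(1-t)s_0+ts_1}{|\psi_0(t)|}.
\]
In that regime prior information on the number of signals has no first-order minimax value.

Several cases are not settled here. Beyond $\log J=o(\kappa)$ we have treated only identical streams. For $\ell<u$ the minimax optimum is found in every regime, but the pointwise optimum only under the conditions of Theorem~\ref{thm:lu}(3). Where a limiting constant is zero, we obtain $o(\kappa)$ and not the exact order. The constants in the mean-ratio rule were chosen to shorten the proofs, and we make no claim about its efficiency at moderate error levels.

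\subsection*{The factor $1-\theta$}

This factor matters even for slowly growing $J$ when $\alpha$ and $\beta$ vanish at very different rates. Take $m=1$, $\beta=1/J$ and $\alpha=e^{-J^5}$. Then $J=o(\kappa^{1/4})$, yet accepting all nulls at time $1$ controls FDR and FNR. The growing-$J$ statements of \citet{HB} therefore need a side condition, such as $\theta=0$ in Corollary~\ref{cor:iff} or $(\alpha\vee\beta)/C_2\to0$ in Proposition~\ref{prop:het}. Their results for fixed $J$ are unaffected.

\end{document}
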